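# Linear Next-Token Predictors are Fault-Tolerant Universal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A common objection to auto-regressive reasoning is that errors compound: a model with a fixed per-token error rate should be unable to finish a long computation. Malach (2024) showed that linear next-token predictors can learn any efficiently computable function from chains of thought, but his guarantee needs every generated token to be correct. We prove that almost half of the tokens may be wrong.

For every $\rho<1/2$, every polynomial-size circuit is computed by a linear next-token predictor with a constant-size vocabulary and a polynomial-length chain of thought, even if an adversary chooses a $\rho$ fraction of the tokens. The answer is a majority vote over the tokens. The constant $1/2$ is optimal for every architecture. With binary tokens we tolerate a fixed positive error rate, which gives threshold circuits that withstand adversarial faults in a constant fraction of all their gates. Finally, a linear student can learn these computations from a noisy teacher while its own generations are being corrupted, giving only polynomially many wrong answers in expectation.

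## 1 Introduction

Language models solve hard problems by writing long chains of thought (CoT), one token at a time. Malach (2024) showed how much power this mechanism has on its own. A linear next-token predictor can evaluate a circuit by writing down one gate per token. Since linear predictors are easy to train, every efficiently computable function can be learned from suitable CoT data.

That argument leaves no room for mistakes. One wrong token can change the answer, so a chain of length $T$ must be learned to per-token error $\epsilon/T$. Real models make mistakes at a positive rate, and the worry that these accumulate is a central objection to next-token prediction (Dziri et al., 2023; see the discussion in Bachmann and Nagarajan, 2024).

The obvious repairs do not help against worst-case errors. If we repeat a computation of $s$ steps and vote, one error per repetition spoils the result. If we repeat each step, the errors can concentrate on one step. In both cases an error rate of about $1/s$ is fatal.

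We show that auto-regressive computation can correct its own errors, and that a linear predictor suffices to do so at the best possible rate.

**Theorem 1.1 (informal).** *Fix $\rho<1/2$. For every efficiently computable function $f$ there is a linear next-token predictor, with constant vocabulary size and polynomial CoT length, whose tokens vote for $f(x)$ on every input $x$, no matter how a $\rho$ fraction of them is corrupted. No predictor achieves this at rate $1/2$. Moreover, a linear student can efficiently learn to compute $f$ under such corruption, using feedback from a teacher with a small constant noise rate.*

The main difficulty is that a linear predictor has no hidden layers in which to decode an error-correcting code. Every nonlinear operation, including error correction itself, must be written out as tokens, and those tokens can be corrupted too. The adversary also has a single budget for the whole chain. It may destroy any short stretch entirely, or attack every token that concerns a particular gate.

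**Remark 1.2.** An error is a token that differs from what the predictor would output *given the tokens actually written so far*. Wrong tokens stay in the context and are not marked. This covers sampling noise, the mistakes of an imperfect student, and deliberate tampering. The prompt is not corrupted.

## 2 Related Work

**Auto-Regressive Learning.** We work in the framework of Malach (2024), where weights may depend on the position. Joshi et al. (2025) introduced a time-invariant version, whose sample complexity was sharpened by Hanneke et al. (2026) and Li (2026). Magen et al. (2026) showed that a single time-invariant neuron efficiently simulates any circuit. These simulations assume error-free generation.

**Compounding Errors.** In imitation learning, feedback on the student's own trajectories limits compounding when the expert can recover from mistakes (Ross et al., 2011; see also Foster et al., 2024). There, recoverability is an assumption about the task. We show that every efficient computation has a linear expert that recovers. Our student uses the update developed for halfspaces with Massart noise by Chandrasekaran et al. (2024); see also Diakonikolas and Zarifis (2024).

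**Fault-Tolerant Circuits.** Von Neumann (1956) showed how to compute with independent random faults, and Hajnal et al. (1993) studied unreliable threshold gates. Adversarial faults are harder to handle. Gál and Szegedy (1995) allow a constant fraction of faults in each layer and compute symmetric functions in an approximate sense. Efremenko et al. (2022) tolerate a constant fraction of short-circuit faults on each path, at quasi-polynomial size. Anshu et al. (2026) handle arbitrary circuits with an almost-linear number of faults in each time step.

These adversarial results use weaker gates than ours, but they restrict how the faults are distributed. To our knowledge, ours is the first polynomial-size simulation of general circuits by threshold gates that tolerates a constant fraction of arbitrary faults placed anywhere.

**Related Techniques.** We borrow several ideas.

- Representing a value by a bundle of mostly correct copies is due to von Neumann.
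- Decoding real vectors by $\ell_1$ regression follows Candès and Tao (2005).
- Handling products through random linear forms comes from probabilistically checkable proofs (Arora et al., 1998).
- Carrying a checkable partial computation is the idea behind incrementally verifiable computation (Valiant, 2008). We arrange such steps on the depth-robust graphs of Schnitger (1983). Mahmoody et al. (2013) used depth-robust graphs to cope with cheating in proofs of sequential work.
- To reach rate $1/2$ we use a multiscale martingale argument in the spirit of Drucker (2013), and a passage from lists of candidates to one answer as in interactive coding (Ghaffari and Haeupler, 2014).

## 3 Theory

Section 3.1 defines fault-tolerant auto-regressive computation and shows that a fault-tolerant linear teacher can be learned from. Section 3.2 contains the main results, which give such a teacher for every circuit. Section 3.3 shows that a larger vocabulary brings the length down to linear. Proofs not given here are in Appendix A.

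### 3.1 Learnability Results

Let $\mathbb D$ be a finite vocabulary. An auto-regressive (AR) function $h$ maps a prompt $x\in\{0,1\}^n$ and a prefix $z_{<t}$ to a token. The *error rate* of a string $z\in\mathbb D^T$ is
$$\operatorname{err}_h(x,z)=\frac1T\,\bigl|\{t: z_t\ne h(x,z_{<t})\}\bigr|.$$
Each token carries a fixed vote, given by a map $\nu:\mathbb D\to\{-1,0,1\}$.

**Definition 3.1.** We say that $h$ *computes* $f:\{0,1\}^n\to\{\pm1\}$ *at error rate $\rho$ with length $T$* if
$$f(x)\sum_{t=1}^T\nu(z_t)>0$$
for every $x$ and every $z\in\mathbb D^T$ with $\operatorname{err}_h(x,z)\le\rho$.

The definition quantifies over all strings, so the errors may be adaptive and computationally unbounded. It immediately gives guarantees for imperfect imitators of $h$.

**Proposition 3.2.** *Let $h$ compute $f$ at error rate $\rho>0$, and let any model generate $z$.*

1. *If $\mathbb E\operatorname{err}_h(x,z)\le\delta$, the vote is wrong with probability at most $\delta/\rho$.*
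2. *If each token is an error with conditional probability at most $\rho-\gamma$, where $\gamma>0$, the vote is wrong with probability at most $e^{-2\gamma^2T}$.*

These are the Markov and Azuma–Hoeffding inequalities. The error is measured on the model's own generations. Small error on the teacher's trajectories would not suffice, since a model could err once and behave arbitrarily afterwards.

**Linear Decoder.** A linear AR function outputs the token with the largest logit, where each logit is linear in the embedded context. We use one-hot embeddings and the following special case. Throughout, $\operatorname{sgn}(0)=1$.

**Definition 3.3.** Let $u_t$ consist of the constant $1$, the prompt, and the one-hot encodings of $z_1,\dots,z_{t-1}$. A *linear predictor with $k$ tests* has vocabulary $\{\pm1\}^k$ and outputs
$$h(x,z_{<t})=\bigl(\operatorname{sgn}\langle w_{t,1},u_t\rangle,\dots,\operatorname{sgn}\langle w_{t,k},u_t\rangle\bigr).$$
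It is *integral* if its weights are integers and its scores $\langle w_{t,i},u_t\rangle$ are never zero.

This is a linear AR function in the sense of Malach (2024): give the token $v$ the logit $\sum_i v_i\langle w_{t,i},u_t\rangle$.

Let the teacher $h^*$ be such a predictor. Learning proceeds in episodes, with *corruption rate* $\alpha$ and *teacher noise* $\xi$.

1. An adversary chooses a prompt $x$.
2. The student generates $T$ tokens. The adversary may overwrite up to $\alpha T$ of them as they are produced.
3. The teacher reveals $f(x)$ and a label $y_t\in\mathbb D$ for each position. Conditioned on everything before this step, each $y_t$ differs from $h^*(x,z_{<t})$ with probability at most $\xi$.

The label noise may depend on the context and may be correlated across positions. The student starts from zero weights. After an episode whose vote is wrong, it updates every test by
$$w_{t,i}\leftarrow w_{t,i}-\mu\,\frac{(1-2\xi)\operatorname{sgn}\langle w_{t,i},u_t\rangle-y_{t,i}}{|\langle w_{t,i},u_t\rangle|+1}\,u_t. \tag{1}$$

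**Theorem 3.4.** *Let $h^*$ be an integral linear predictor with $k$ tests and weights $W^*$ that computes $f$ at error rate $\rho\le1/2$ with length $T$. Let $0\le\alpha<\rho$, and put*
$$\gamma=\rho-\alpha,\qquad \xi=\frac{\gamma}{4k},\qquad \mu=\frac{\gamma}{4k(n+T)}.$$
*Over any sequence of episodes, the expected number of wrong votes is at most*
$$\frac{4k(n+T)\|W^*\|_2^2}{\gamma^2T}.$$

The student does not have to converge to the teacher. This matters because, under context-dependent noise, learning a halfspace to near-optimal error is hard for statistical query algorithms (Diakonikolas and Kane, 2022). Fault tolerance lets the final answers become reliable while token errors persist.

### 3.2 Approximation Results

We take circuits to consist of $s$ NAND gates on $n$ inputs, with $f(x)=1$ when the last gate outputs $1$ and $f(x)=-1$ otherwise.

**Theorem 3.5.** *There is an absolute constant $\rho_0>0$ such that every circuit is computed at error rate $\rho_0$ by an integral linear predictor over $\mathbb D=\{\pm1\}$, with $\nu(z)=z$. The length and the weights are bounded by $\operatorname{poly}(n,s)$.*

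Equivalently, every circuit can be compiled into a polynomial-size threshold circuit in which the majority of the gates equals $f(x)$, even when any $\rho_0$ fraction of the gates is faulty.

The proof stores real vectors as linear functions of the tokens already written, since the predictor can read those for free. It has four steps.

1. **Tracking.** Tokens that report the signs of residuals perform gradient descent on an $\ell_1$ regression problem. Despite the errors, the iterate is accurate to inverse-polynomial precision at most times. The adversary chooses the bad times, so we pass on the whole list of iterates.
2. **Iteration.** Suppose a partial computation can be checked and advanced by one step. We place a copy of that procedure at each vertex of a depth-robust graph. After the heavily corrupted vertices are removed, a long path remains, and the computation advances along it. This costs only a constant factor in the tolerated error rate.
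3. **Multiplication.** Iteration lets us count up to a real number and obtain a one-hot encoding of its integer part. Any function of that integer is then linear. We raise many linear forms of a vector to a power in this way, and recover all low-degree monomials of the vector by regression.
4. **Circuits.** A partial evaluation of a circuit is checked and advanced by low-degree polynomials. A second use of iteration finishes the proof.

Our main theorem raises the tolerated rate to its limit.

**Theorem 3.6.** *For every $\rho<1/2$ there is a constant $k$ such that every circuit is computed at error rate $\rho$ by an integral linear predictor with $k$ tests. The length and the weights are bounded by a polynomial in $n$ and $s$ that depends only on $\rho$.*

The predictor runs the binary construction at a constant number of time scales at once. Whatever the adversary does, at most scales its errors are spread almost evenly over the steps of a typical run. Evenly spread errors of rate below $1/2$ can be corrected by feedback. Later tokens spot-check earlier runs and vote with one that passes. Until they find one, they vote to cancel the current tally.

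**Proposition 3.7.** *Let $f$ be non-constant and let $h$ be any AR function. No function of the generated string recovers $f(x)$ in the presence of $\lceil T/2\rceil$ errors.*

Indeed, take $f(x)\ne f(x')$. Generate the first half of $z$ with prompt $x$ and the second half with prompt $x'$. This string has at most $\lceil T/2\rceil$ errors for either prompt.

Combining Theorems 3.4 and 3.6 with the standard simulation of Turing machines by circuits gives the following.

**Corollary 3.8.** *For every corruption rate $\alpha<1/2$ there are a constant vocabulary size and a constant $\xi>0$ with the following property. Every function computable in time $t(n)$ has a linear teacher, of length $\operatorname{poly}(n,t(n))$, from which the student (1) learns under teacher noise $\xi$ with at most $\operatorname{poly}(n,t(n))$ wrong answers in expectation.*

In particular, suppose prompts and corruption strategies are drawn i.i.d. Then a random iterate among the first $\operatorname{poly}(n,t(n))/\epsilon$ fails on a fresh episode with probability at most $\epsilon$.

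### 3.3 Length Complexity

The polynomials above are large. If the vocabulary may grow with the circuit, optimal fault tolerance costs only a constant factor in length over gate-by-gate evaluation. The predictor can even ignore the order of its tokens.

**Theorem 3.9.** *Every circuit has a linear AR function with $5s+2$ output tokens that computes it at error rate $\rho$, for every $\rho<1/2$ and every length $T>s/(1-2\rho)$. The logits are the same affine functions at every step, and depend on the generated tokens only through their counts.*

The tokens increment and decrement one counter per gate, and the predictor repairs a violated constraint in the linear program for circuit evaluation (cf. Dobkin et al., 1979). As in the rewinding arguments of Schulman (1996), one correct token undoes one error.

## 4 Discussion

A constant per-token error rate does not limit what an auto-regressive model can compute or learn. Whether errors compound depends on how the chain of thought is organized, and a suitable organization is within reach of a linear predictor.

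The results have limits. Theorems 3.5 and 3.6 use position-dependent weights and logits evaluated to $O(\log(n+s))$ bits, and their constants are far from practical. The learner needs feedback on its own generations. We leave open the optimal error rate for binary linear predictors, and whether a constant vocabulary is compatible with near-linear length or with time-invariant weights.

## A Proofs

Norms are Euclidean unless marked otherwise, and $\operatorname{avg}$ denotes a uniform average.

### A.1 Proof of Theorem 3.4

Condition on everything before step 3 of an episode with a wrong vote. Fix a position and a test, and write the update (1) as $w\leftarrow w-\mu g$. Put
$$a=\langle w,u_t\rangle,\qquad a^*=\langle w^*,u_t\rangle,\qquad b=1-2\xi\ge3/4.$$
Then $|a^*|\ge1$, and the label has mean $m\operatorname{sgn}a^*$ for some $m\in[b,1]$. Hence
$$\mathbb E\langle g,w-w^*\rangle=\frac{(b\operatorname{sgn}a-m\operatorname{sgn}a^*)(a-a^*)}{|a|+1}.$$
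If the two signs differ, this equals $(b+m)\frac{|a|+|a^*|}{|a|+1}\ge 2b$. If they agree, it equals $(b-m)\frac{|a|-|a^*|}{|a|+1}\ge-2\xi$.

Since the vote is wrong, the string deviates from $h^*$ at more than $\rho T$ positions. At most $\alpha T$ of these were overwritten, so the signs differ for at least $\gamma T$ tests. Summing over all $kT$ tests gives at least $2b\gamma T-2\xi kT\ge\gamma T$.

Also $\|g\|^2\le4(n+T)$. So $\|W-W^*\|^2$ decreases in expectation by at least
$$2\mu\gamma T-4\mu^2kT(n+T)=\frac{\gamma^2T}{4k(n+T)}.$$
This quantity starts at $\|W^*\|^2$, is nonnegative, and does not change in other episodes. Summing over episodes proves the bound. ∎

### A.2 Blocks

Fix an integer $B\ge1$. Until the end of A.6, constants may depend on $B$. We allow tokens to take real values in $[-B,B]$, which will let us average them.

A *block* has a real input vector $u$ and $N$ tokens. Token $t$ has a *rule* $\operatorname{sgn}\ell_t(u,z_{<t})$, where $\ell_t$ is affine. The block also has a list of vector-valued *outputs*, each an affine function of $z$ alone. A *run* is any $z\in[-B,B]^N$, and its *error* is
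$$\operatorname{avg}_t|z_t-\operatorname{sgn}\ell_t(u,z_{<t})|.$$
All coefficients are rational. The *size* of a block is a common bound on $N$, the dimensions, the number of outputs, the absolute values of the coefficients, and their common denominator. Precision parameters are always reciprocals of integers.

A *task* specifies admissible inputs and, for each of them, a set of good outputs. It depends on parameters such as dimension, radius and inverse precision.

**Definition A.1.** A task is *robustly solvable* if for every $\beta>0$ there are a constant $\varepsilon>0$, independent of the parameters, and blocks of size polynomial in the parameters, with the following property. On every admissible input, in every run of error at most $\varepsilon$, all but a $\beta$ fraction of the outputs are good.

We build blocks with five operations.

**Wiring.** The input of a block may be an affine function of the overall input and of earlier outputs. All rules remain signs of affine functions.

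**Stages.** To stretch a block by a factor $j$, replace each token by $j$ tokens with the same rule, and use their average in later rules and outputs. By the triangle inequality, a run of the stretched block induces a run of the original with no larger error. So a constant number of consecutive stages can be given equal lengths, or lengths in any fixed ratio. Overall error $\varepsilon$ then means error $O(\varepsilon)$ in each stage. We always do this.

**Copies.** Suppose a stage consists of copies of one block and has error $\varepsilon$. Then at most an $\varepsilon/\varepsilon'$ fraction of the copies have error above $\varepsilon'$.

**Case distinctions.** A rule may be any function $\phi:\{\pm1\}^j\to\{\pm1\}$ of a constant number $j$ of affine sign tests. To implement it, write the following group of tokens:

- $a_1,\dots,a_j$, whose rules are the tests;
- for each $\pi\in\{\pm1\}^j$, a token $b_\pi$ with rule $\operatorname{sgn}(\langle\pi,a\rangle-j+1)$;
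- a final token with rule $\operatorname{sgn}\bigl(\sum_{\pi:\phi(\pi)=1}(b_\pi+1)-1\bigr)$.

Let $e$ be the sum of the errors in the group. If $e<1$, the final rule equals the desired value of $\phi$. So in all cases the final token is within $(B+1)e$ of that value, and the implementation increases the error by a constant factor.

We call a function *piecewise affine* if a constant number of affine sign tests determines which affine function it equals. The sign of such a function is therefore an allowed rule.

**Polls.** Given a list of allowed rules, write one token for each. Then $\operatorname{avg}_t(1+z_t)/2$ estimates the fraction of rules equal to $1$, to within the error of this stage. The estimate is a single number, and all later rules read the same value.

Outputs depend only on a block's own tokens, so wiring does not multiply coefficients along a chain of blocks. Each construction below nests these operations a constant number of times, with a constant number of distinct blocks and denominators. All sizes therefore remain polynomial.

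### A.3 Tracking

A list $\psi_1,\dots,\psi_m\in\{\pm1\}^d$ is a *$\kappa$-frame* if, for all $c\in\mathbb R^d$,
$$\operatorname{avg}_j\langle\psi_j,c\rangle^2=\|c\|^2,\qquad \operatorname{avg}_j|\langle\psi_j,c\rangle|\ge\kappa\|c\|.$$
Repeating all vectors equally often preserves this property.

For constant $r$ there is a $4r$-wise independent multiset $G_r\subseteq\{\pm1\}^d$ of size $\operatorname{poly}(d)$ (Alon et al., 1986). Let $P$ be a multilinear polynomial of degree at most $r$ with coefficient vector $c$. Over $G_r$ we have $\operatorname{avg}P^2=\|c\|^2$, and Bonami's lemma gives $\operatorname{avg}P^4\le9^r\|c\|^4$ (O'Donnell, 2014, Chapter 9). By Hölder's inequality,
$$\operatorname{avg}_{g\in G_r}|P(g)|\ge3^{-r}\|c\|. \tag{2}$$
Thus $G_1$ is a $1/3$-frame. More generally, the vectors $(\prod_{i\in S}g_i)_{|S|\le r}$ for $g\in G_r$ form a $3^{-r}$-frame.

**Lemma A.2 (Tracking).** *Fix $\kappa,\beta\in(0,1]$. Let $(\psi_j)$ be a $\kappa$-frame, let $y_j(u)$ be piecewise affine measurements, and let $R\ge1\ge\delta>0$. There are a constant $\varepsilon>0$ and a polynomial-size block with $M=\lceil8R/(\kappa\beta\delta)\rceil$ outputs such that:*

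1. *In every run, every output has norm at most $B\delta M$.*
2. *Suppose $\|c^*\|\le R$, and $|y_j(u)-\langle\psi_j,c^*\rangle|\le\delta$ for all but a $\kappa^2/64$ fraction of $j$. Then in every run of error at most $\varepsilon$, all but a $\beta$ fraction of the outputs are within $20\delta/\kappa$ of $c^*$.*

Note that $M$ does not depend on the number of measurements.

*Proof.* Set $c_0=0$. In round $i=1,\dots,M$, write for each $j$ a token $z_{ij}$ with rule
$$r_{ij}=\operatorname{sgn}\bigl(y_j(u)-\langle\psi_j,c_{i-1}\rangle\bigr).$$
Define $v_i=\operatorname{avg}_jz_{ij}\psi_j$ and $c_i=c_{i-1}+\delta v_i$. The outputs are $c_0,\dots,c_{M-1}$.

By Cauchy–Schwarz and the frame identity, $\|v_i\|\le(\operatorname{avg}_jz_{ij}^2)^{1/2}\le B$. This proves item 1.

Call a round *clean* if its error is at most $\kappa^2/(32B)$. Since $|z_{ij}-r_{ij}|\le2B$, a clean round satisfies
$$\bigl(\operatorname{avg}_j(z_{ij}-r_{ij})^2\bigr)^{1/2}\le\kappa/4,$$
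and hence $\|v_i\|\le2$.

Put $w=c^*-c_{i-1}$ and $\Delta_{i-1}=\|w\|$. For an accurate measurement, $r_{ij}\langle\psi_j,w\rangle\ge|\langle\psi_j,w\rangle|-2\delta$. By Cauchy–Schwarz, the other measurements lower the average of this bound by at most $2(\kappa/8)\|w\|$. In a clean round, replacing $r_{ij}$ by $z_{ij}$ lowers it by at most $(\kappa/4)\|w\|$. Therefore, in a clean round,
$$\langle v_i,w\rangle\ge\frac\kappa2\Delta_{i-1}-2\delta,\qquad \Delta_i^2\le\Delta_{i-1}^2-\kappa\delta\Delta_{i-1}+8\delta^2.$$
If $\Delta_{i-1}\ge16\delta/\kappa$, this gives $\Delta_i\le\Delta_{i-1}-\kappa\delta/4$. Otherwise $\Delta_i\le18\delta/\kappa$.

Consider the potential $\max(\Delta_i,18\delta/\kappa)$. It never increases in a clean round. It drops by at least $\kappa\delta/4$ in a clean round with $\Delta_{i-1}>20\delta/\kappa$. It increases by at most $B\delta$ in an unclean round, and its net decrease is at most $R$.

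There are $M'\le32B\varepsilon M/\kappa^2$ unclean rounds. So the number of outputs farther than $20\delta/\kappa$ from $c^*$ is at most
$$M'+\frac{4(R+B\delta M')}{\kappa\delta}\le\frac{160B^2\varepsilon}{\kappa^3}M+\frac\beta2M.$$
This is at most $\beta M$ for a small constant $\varepsilon$. ∎

### A.4 Iteration

**Fact A.3 (Schnitger, 1983).** *There are constants $I_0$ and $\gamma_0>0$ such that for every $\lambda$ there is a directed acyclic graph with $\operatorname{poly}(\lambda)$ vertices and degree at most $I_0$, in which deleting any set of at most a $\gamma_0$ fraction of the vertices leaves a directed path on $\lambda$ vertices.*

Schnitger states this for edge deletions. The vertex form follows because the degree is bounded.

Suppose each admissible input $a$ determines *states* $\sigma_0,\dots,\sigma_L\in\mathbb R^d$, where $\sigma_0$ does not depend on $a$. Suppose a fixed linear form $\tau$ with integer coefficients satisfies $\tau(\sigma_t)=t$. Let $\lambda$ bound $L$, $d$, $\|\tau\|$ and all $\|\sigma_t\|$. Let $\delta\le1/(250\lambda)$, and write $t^+=\min(t+1,L)$.

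The *step task* has inputs $(a,u)$ with $\|u\|\le R'$, where $R'$ is a parameter.

- If $\|u-\sigma_t\|\le60\delta$ for some $t$, the good outputs are those within $\delta$ of $\sigma_{t^+}$.
- Otherwise, the good outputs are those within $\delta$ of some state.

**Lemma A.4 (Iteration).** *If the step task is robustly solvable, then so is the task of approximating $\sigma_L$ to within $60\delta$, given $a$.*

*Proof.* Fix $\beta$. Choose a constant $b\le\min(\beta/3,\,1/11520)$ and a constant $j$ with $(1-\gamma_0/2)^j\le\beta/3$.

We will use Lemma A.2 with $\kappa=1/3$, radius $\lambda$, precision $\delta$ and exceptional fraction $b$. This fixes $M$. Set $R'=B\delta M$.

**One node.** A node receives $1+\max(I_0,j)$ lists, each of $M$ vectors. They are the outputs of its parents, padded with *trivial* lists consisting of copies of $\sigma_0$. At least one list is trivial. By item 1 of Lemma A.2, all these vectors have norm at most $R'$, however corrupted the parents are. The node does the following.

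1. It runs a step block with exceptional fraction $b$ on every vector of every list. Let $Y_p$ be the pooled outputs for list $p$.
2. For each ordered pair $(p,q)$, it polls the fraction $A_{pq}$ of pairs $(y,y')\in Y_p\times Y_q$ with $\tau(y)-\tau(y')+1/2\ge0$. Let $\widehat A_{pq}$ be the estimate.
3. Call $p$ *accepted* if $\widehat A_{pp}\ge1-7b$. Let $p^*$ be the first accepted $p$ with $\widehat A_{pq}\ge1/2$ for all accepted $q$, or $1$ if there is none. The node applies Lemma A.2 to the measurements $\langle g,Y_{p^*}[i]\rangle$ for all $g\in G_1$ and all $i$, with frame vector $g$.

The measurements are piecewise affine, because $p^*$ depends on a constant number of tests. The node has $M$ outputs, so nodes can be wired together without growing.

Call a node *sound* if its error is below a constant small enough for three things to hold: for each list, all but a $b$ fraction of the step blocks are within their error bound; every poll is accurate to $b$; and the tracking block is within its error bound.

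We claim that a sound node has a *level* $t$, meaning that all but a $b$ fraction of its outputs are within $60\delta$ of $\sigma_t$. We also claim that $t\ge0^+$, and that $t\ge r^+$ whenever it has a sound parent of level $r$. We argue in topological order.

In every $Y_p$, all but a $2b$ fraction of the vectors are within $\delta$ of some state. On such vectors, the test in step 2 compares the indices of the states exactly. Let $\pi_t$ be the fraction of $Y_p$ within $\delta$ of $\sigma_t$, and let $\pi_{\max}=\max_t\pi_t$. Then
$$A_{pp}\ge\pi_{\max}^2,\qquad 1-A_{pp}\ge\sum_{t<t'}\pi_t\pi_{t'}\ge\frac{1-4b-\pi_{\max}}2.$$

Suppose list $p$ comes from a sound parent of level $r$, or is trivial, in which case put $r=0$. Then $\pi_{r^+}\ge1-3b$, so $p$ is accepted by the first inequality.

Conversely, if $p$ is accepted, then $A_{pp}\ge1-8b$. By the second inequality, one state $\sigma_{t_p}$ accounts for at least a $1-20b$ fraction of $Y_p$.

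For accepted $p$ and $q$, it follows that $A_{pq}\ge1-40b$ if $t_p\ge t_q$, and $A_{pq}\le40b$ otherwise. So $p^*$ is accepted and maximizes $t_p$ among accepted lists. Since $20b\le1/576=\kappa^2/64$, it remains only to check the precision of the measurements. If $\|y-\sigma\|\le\delta$, the frame identity gives
$$\operatorname{avg}_g|\langle g,y-\sigma\rangle|\le\delta.$$
The proof of Lemma A.2 uses the accuracy of the non-exceptional measurements only through the average of their absolute errors, in the term $2\delta$. So it applies unchanged with $c^*=\sigma_{t_{p^*}}$, and the claim follows.

**The whole block.** The first stage places a node at each vertex of the graph in Fact A.3, in topological order. The second stage has one node for every $j$-tuple of first-stage nodes, with that tuple as its parents. The outputs are the pooled outputs of the second stage.

For a small constant overall error, at most a $\gamma_0/2$ fraction of the first-stage nodes and a $\beta/3$ fraction of the second-stage nodes are unsound. Call a sound node *finished* if its level is $L$.

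At least a $\gamma_0/2$ fraction of the first-stage nodes are finished. Otherwise we could delete all unsound and all finished nodes and still find a path on $\lambda$ vertices. By the claim, the last node of that path would be finished, a contradiction.

Hence all but a $\beta/3$ fraction of the second-stage nodes have a finished parent. Those among them that are sound are finished. In total, at most a $2\beta/3+b\le\beta$ fraction of the outputs are farther than $60\delta$ from $\sigma_L$. ∎

### A.5 Rounding and Multiplication

Let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$.

**Lemma A.5 (Rounding).** *The following task, with parameters $D$, $1/\theta$ and $1/\delta$, is robustly solvable: given $a\in[0,D]$ at distance at least $\theta$ from every integer, approximate $e_{\lfloor a\rfloor}$ to within $60\delta$.*

*Proof.* We may assume that $\delta$ is smaller than a suitable inverse polynomial in $D$ and $1/\theta$. Apply Lemma A.4 with $\sigma_t=e_t$, $L=\lfloor a\rfloor$ and $\tau(u)=\sum_i iu_i$. It remains to solve the step task.

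Put $\delta_1=60(D+1)\delta$. Poll, with accuracy $1/648$, the fraction of $g\in G_2$ satisfying
$$\bigl|\,|\langle g,u\rangle|-1\bigr|\le\delta_1. \tag{3}$$
Say that $u$ *passes* if the estimate is at least $1-1/648$ and $\sum_iu_i\ge0$. Every $u$ within $60\delta$ of some $e_t$ passes.

Conversely, suppose $u$ passes. Then (3) fails for at most a $1/324$ fraction of $g$. Let $Q(g)=\langle g,u\rangle^2-1$ and $\zeta^2=\operatorname{avg}Q^2$. By (2) and Cauchy–Schwarz,
$$\zeta/9\le\operatorname{avg}|Q|\le3\delta_1+\zeta/18,$$
so $\zeta\le54\delta_1$. On the other hand,
$$\zeta^2=(\|u\|^2-1)^2+4\sum_{i<j}u_i^2u_j^2.$$
The largest coordinate therefore satisfies $u_t^2\ge1/(2D+2)$, and the others satisfy $\sum_{j\ne t}u_j^2\le(D+1)\zeta^2/2$. So $u$ is within $\operatorname{poly}(D)\delta$ of $\pm e_t$. The sign is positive because $\sum_iu_i\ge0$.

Let $S$ be the shift, with $Se_i=e_{i+1}$ and $Se_D=0$. For $g\in G_1$ define the piecewise affine measurement
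$$y_g=\begin{cases}\operatorname{sgn}\langle g,Su\rangle&\text{if $u$ passes and }\tau(u)+1\le a,\\ \operatorname{sgn}\langle g,u\rangle&\text{if $u$ passes and }\tau(u)\le a<\tau(u)+1,\\ g_0&\text{otherwise.}\end{cases}$$
If $u$ passes, then $|\tau(u)-t|<\theta$, so comparing $\tau(u)$ with $a$ and $a-1$ gives the same results as comparing $t$. In the three cases, $y_g$ equals exactly $\langle g,e_{t+1}\rangle$, $\langle g,e_t\rangle$ and $\langle g,e_0\rangle$, for all $g$.

In each case the encoded vector is a state, and it is the state that the step task requires. Lemma A.2 recovers it to within $\delta$. ∎

**Lemma A.6 (Multiplication).** *Fix $r$. The following task, with parameters $d$, $R$ and $1/\delta$, is robustly solvable: given $u\in\mathbb R^d$ with $\|u\|\le R$, approximate every monomial of degree at most $r$ in $u$ to within $\delta$.*

*Proof.* Let $\bar u$ consist of $r$ copies of $(u,1)$, and let $U=\operatorname{poly}(d,R)$ be an integer bound on $\|\bar u\|_1$. For sign vectors $g$, expand
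$$\langle g,\bar u\rangle^r=\sum_{|S|\le r}c^*_S\prod_{i\in S}g_i.$$
Then $\|c^*\|\le U^r$, and $c^*_S=r!\prod_{i\in S}\bar u_i$ when $|S|=r$. Every required monomial occurs in this way, so it suffices to approximate $c^*$ to within $\delta$.

Put $\kappa=3^{-r}$ and $Q=192/\kappa^2$. Let $H$ be an integer chosen below, and let $D=2HU+1$. For every $g\in G_r$ and every offset $o\in\{0,\dots,Q-1\}$, apply Lemma A.5 to
$$a=H(\langle g,\bar u\rangle+U)+o/Q.$$
Use $\theta=1/(2Q)$, output precision $\delta'$ and exceptional fraction $1/Q$. For each $g$, at most one offset is inadmissible.

From each output $w$, form the linear measurement $y=\sum_iw_i(i/H-U)^r$. If $w$ is good, then
$$|y-\langle g,\bar u\rangle^r|\le\frac{r(U+1)^{r-1}}H+\delta'\sqrt{D+1}\,(U+1)^r.$$
Choose $H$, and then $1/\delta'$, polynomially large so that this is at most $\kappa\delta/20$.

For a small constant error, at most a $1/Q$ fraction of the copies exceed their error bound. So at most a $3/Q=\kappa^2/64$ fraction of the measurements are inaccurate. Lemma A.2, with frame vectors $(\prod_{i\in S}g_i)_{|S|\le r}$, now recovers $c^*$. ∎

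### A.6 Proof of Theorem 3.5

We prove a stronger statement, which we also need for Theorem 3.6.

**Lemma A.7.** *For every $B$ there is $\varepsilon_B>0$ such that every circuit has a block of size $\operatorname{poly}(n,s)$ with the following property. On every input $x\in\{0,1\}^n$, in every run $z\in[-B,B]^N$ of error at most $\varepsilon_B$, at least $3/4$ of the tokens satisfy $\operatorname{sgn}z_t=f(x)$.*

*Proof.* Number the gates topologically. Define $\sigma_t=(p,v)\in\{0,1\}^{2s}$ by
$$p_i=\mathbf 1[i\le t],\qquad v_i=p_i\cdot(\text{value of gate $i$ on $x$}).$$
Take $L=s$ and $\tau(p,v)=\sum_ip_i$. Let $\delta$ be a sufficiently small inverse polynomial. We solve the step task for an input $(x,u)$, where $u=(p,v)$.

**Checking.** Let $X_i,Y_i$ be the operands of gate $i$. Each is an input bit or a coordinate $v_j$ with $j<i$. Let $\Phi(x,u)$ be the sum of the squares of the constraints
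$$u_j(1-u_j),\qquad p_{i+1}(1-p_i),\qquad v_i-p_i(1-X_iY_i).$$
The zeros of $\Phi(x,\cdot)$ are exactly the states.

Each constraint is $O(1)$-Lipschitz within distance $1$ of the Boolean cube. So there is an integer $\Lambda=O(s)$ such that $\Phi\le\Lambda\delta^2$ whenever $u$ is within $60\delta$ of a state.

Conversely, suppose $\Phi\le(\Lambda+2)\delta^2$. Since $\operatorname{dist}(u_j,\{0,1\})\le2|u_j(1-u_j)|$, the vector $u$ is within $O(\sqrt s\,\delta)$ of a Boolean point. At that point, every constraint is an integer of absolute value less than $1$. Hence the point is a state $\sigma_t$.

**Advancing.** With the convention $p_0=1$, the polynomial map
$$(p_i,v_i)_i\mapsto\bigl(p_{i-1},\ p_{i-1}(1-X_iY_i)\bigr)_i$$
sends $\sigma_t$ to $\sigma_{t^+}$. Let $F(x,u)$ be this map followed by $w\mapsto3w^2-2w^3$ in each coordinate. The cubic fixes $0$ and $1$ and has zero derivative at both. So when $\Phi\le(\Lambda+2)\delta^2$,
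$$\|F(x,u)-\sigma_{t^+}\|\le\operatorname{poly}(s)\,\delta^2\le\delta/4.$$

**The step block.** The polynomials $\Phi$ and $F$ have degree at most $9$ in $(x,u)$ and polynomially bounded coefficients. By Lemma A.6, we can robustly produce a list of pairs $(\widetilde\Phi,\widetilde F)$ that approximate $(\Phi,F)$ to within $\delta^2$.

For each pair, set $c^*=\widetilde F$ if $\widetilde\Phi\le(\Lambda+1)\delta^2$, and $c^*=\sigma_0=0$ otherwise. Run a copy of Lemma A.2 on the piecewise affine measurements $\langle g,c^*\rangle$, for $g\in G_1$, with radius $2s+1$ and output precision $\delta/2$. Pool the outputs.

For an accurate pair, $c^*$ is within $\delta/2$ of a state permitted by the step task. The fractions of inaccurate pairs, of copies exceeding their error bound, and of exceptional outputs can each be made an arbitrarily small constant. So the step task is robustly solvable.

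**The answer.** By Lemma A.4 with $\beta=1/10$, there is a block in which $9/10$ of the outputs are within $60\delta<1/2$ of $\sigma_s$. Append a stage with one token for each output $(p,v)$, with rule $\operatorname{sgn}(v_s-1/2)$. Stretch the two stages so that this last one takes $9/10$ of the total length.

At least a $0.81$ fraction of all rules then equal $f(x)$. A token whose sign differs from its rule has error at least $1$. For small $\varepsilon_B$, at least $3/4$ of the tokens therefore have sign $f(x)$. ∎

For Theorem 3.5, take $B=1$. A binary string with error rate $\rho_0=\varepsilon_1/2$ is a run of error $\varepsilon_1$. To make the predictor integral, clear denominators and replace each score $\ell$ by $2\ell+1$. ∎

### A.7 Proof of Theorem 3.6

Write $\rho=1/2-\eta$. Let $B=\lceil4/\eta\rceil$, and take the block of Lemma A.7, with rules $\operatorname{sgn}\ell_1,\dots,\operatorname{sgn}\ell_N$. Define the constants
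$$J=\Bigl\lceil\frac{2B}{\varepsilon_B}\Bigr\rceil,\qquad \theta=\frac{\varepsilon_B}{12B},\qquad K=\Bigl\lceil\frac{256J}{\eta^3\theta}\Bigr\rceil,\qquad P=\Bigl\lceil\frac4\eta\Bigr\rceil.$$
Two further constants $m_1,m_2$ are chosen below, with $m_2$ odd.

Each token lists the outcomes of a constant number of affine tests. It determines $K$ *track bits* and a vote, all in $\{\pm1\}$, as fixed functions of these outcomes. With one-hot embeddings, the track bits and votes of earlier tokens are linear functions of the context.

**Layout.** Split the positions into $P$ equal *epochs*. Split each epoch recursively into consecutive intervals, forming a tree of depth $K$ and arity $NJ$. Each leaf has
$$Z=\bigl(K(NJ)^KN^{m_2}\bigr)^{m_1}$$
positions, one for each *seed*. A seed is a list of $m_1$ triples. Each triple consists of a depth $d\in\{0,\dots,K-1\}$, a leaf, and $m_2$ indices in $[N]$. The length $T=P(NJ)^KZ$ is polynomial.

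**Runs.** Each tree node at depth $d<K$ hosts a run of the block, using track $d$. Index its children by $(i,j)\in[N]\times[J]$ in lexicographic order. Define
$$c_{i,0}=0,\qquad c_{i,j}=c_{i,j-1}+\frac BJ\cdot\bigl(\text{average of track $d$ over child }(i,j)\bigr),\qquad c_i=c_{i,J}.$$
Then $c\in[-B,B]^N$, whatever the tokens are.

Let $b_i=\operatorname{sgn}\ell_i(x,c_{<i})$. Throughout child $(i,j)$, the prescribed bit on track $d$ is $\operatorname{sgn}(b_i-c_{i,j-1})$. This is a function of three affine tests.

Say that index $i$ *fails* if $|c_i-b_i|>B/J$. Call the run *valid* if at most $\theta N$ indices fail. If at most $3\theta N$ indices fail, the error of $c$ is at most $B/J+6\theta B\le\varepsilon_B$. By Lemma A.7, at least $3/4$ of the $c_i$ then have sign $f(x)$.

**Votes.** A position applies its seed to every earlier epoch. Each triple selects the depth-$d$ ancestor of its leaf, and examines $m_2$ indices of the run hosted there. The run is *accepted* if at most $2\theta m_2$ of these indices fail. Its *answer* is the majority of their signs $\operatorname{sgn}c_i$.

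The position votes for the answer of the first accepted run. If there is none, it votes against the sign of the sum of all earlier votes.

This uses at most $3K+6Pm_1m_2+1$ tests per token. For epochs that are not earlier, we use constant tests that force rejection, so that the vote is the same function of the token at every position. The weights are polynomial, and we make the predictor integral as before.

Now fix $x$ and a string with error rate at most $1/2-\eta$. Call an epoch *good* if its error rate is at most $1/2-\eta/2$. At least one epoch is good.

**Claim 1.** *In a good epoch, a uniformly random depth and leaf select a valid run with probability at least $\eta/4$.*

Let $X_d$ be the error rate of the depth-$d$ ancestor of a random leaf. This is a martingale with values in $[0,1]$, so
$$\sum_{d<K}\mathbb E(X_{d+1}-X_d)^2\le1.$$
For random $d$, it follows that $\Pr[X_{d+1}-X_d>\eta/8]\le64/(K\eta^2)$.

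Call a node *uneven* if more than a $\theta/J$ fraction of its children exceed its error rate by more than $\eta/8$. By Markov's inequality, the selected node is uneven with probability at most $64J/(K\eta^2\theta)\le\eta/4$. Markov's inequality also gives $\Pr[X_d\le1/2-\eta/4]\ge\eta/2$. So with probability at least $\eta/4$, all but $\theta N$ children of the selected node have error rate at most $1/2-\eta/8$.

In such a child, the average track bit has the prescribed sign and absolute value at least $\eta/4$. So $c_{i,j}$ moves in the direction of $b_i$ by an amount between $1/J$ and $B/J$. Hence
$$|c_{i,j}-b_i|\le\max\bigl(|c_{i,j-1}-b_i|-1/J,\ B/J\bigr).$$
The initial distance is $1$. If all $J$ children of index $i$ are of this kind, index $i$ therefore does not fail. This proves the claim.

Call a seed *bad* for an epoch if it accepts a run whose answer is wrong, or if some earlier epoch is good and it accepts no run. This depends only on the earlier epochs.

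**Claim 2.** *For suitable constants $m_1,m_2$, at most an $\eta/8$ fraction of the seeds are bad for each epoch.*

We apply Hoeffding's inequality to the $m_2$ examined indices.

- A run with more than $3\theta N$ failures is accepted with probability at most $e^{-2\theta^2m_2}$.
- Any other run gives a wrong answer with probability at most $e^{-m_2/8}$.
- A valid run is accepted with probability at least $1/2$, once $m_2$ is large.

By Claim 1, the fraction of bad seeds is at most
$$(1-\eta/8)^{m_1}+Pm_1\bigl(e^{-2\theta^2m_2}+e^{-m_2/8}\bigr).$$
Choosing $m_1$ large, and then $m_2$ large, proves the claim.

**The tally.** Call a position *bad* if its token is an error or its seed is bad. Let $S_t$ be the number of other positions minus the number of bad ones, among the first $t$. Every epoch uses all seeds equally often, so Claim 2 gives
$$S_T\ge T-2\bigl(1/2-\eta+\eta/8\bigr)T=7\eta T/4.$$
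Let $t_0$ be the last position of the first good epoch. Each earlier epoch contributes at most $\eta T/P$ to $S$. Hence, for all $t\le t_0$,
$$S_t\le\eta T+T/P\le5\eta T/4.$$

Let $V_t=f(x)\sum_{i\le t}\nu(z_i)$. A position $t$ that is not bad votes for $f(x)$ whenever $V_{t-1}<0$, and also whenever $t>t_0$.

Let $t_1\in\{0,\dots,t_0\}$ be the largest index with $V_{t_1}\ge0$. Every position after $t_1+1$ that is not bad votes for $f(x)$. Therefore
$$V_T\ge V_{t_1}+S_T-S_{t_1}-2\ge\eta T/2-2>0,$$
since $T>4/\eta$. ∎

### A.8 Proof of Theorem 3.9

For each gate $i$ there are three *increment* tokens and two *decrement* tokens, all with vote $0$. Let $c_i$ be the number of its increment tokens in the context minus the number of its decrement tokens. Let $X_i,Y_i$ be its operands, each an input bit or a counter $c_j$ with $j<i$. There are also two answer tokens. The logits are as follows.

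| Tokens | Logits |
|---|---|
| Increment $i$ (range) | $-5c_i$ |
| Decrement $i$ (range) | $5(c_i-1)$ |
| Increment $i$ (gate) | $1-X_i-c_i-\frac i{2s}$ and $1-Y_i-c_i-\frac i{2s}$ |
| Decrement $i$ (gate) | $c_i+X_i+Y_i-2-\frac i{2s}$ |
| Answer with vote $+1$ | $(1+c_s)/8$ |
| Answer with vote $-1$ | $(2-c_s)/8$ |

Let $c^*\in\{0,1\}^s$ be the true gate values. We claim that if $c\ne c^*$, every token of largest logit decreases $\|c-c^*\|_1$ by one, and that if $c=c^*$, the predictor outputs the correct answer.

Suppose some counter lies outside $[0,1]$, and let $V\ge1$ be the largest distance of a counter from that interval. The largest range logit is $5V$. Gate logits are at most $1+3V$, and answer logits are at most $(2+V)/8$. So the predictor moves an out-of-range counter toward $[0,1]$.

Suppose $c$ is Boolean and $c\ne c^*$. Range logits are at most $0$, and answer logits are at most $1/4$. If $c_i=\operatorname{NAND}(X_i,Y_i)$, all gate logits of $i$ are negative. Otherwise the largest of them is $1-i/(2s)\ge1/2$, and it belongs to a token that flips $c_i$. So the predictor flips the first inconsistent gate. All earlier gates are correct, so this moves $c_i$ to $c_i^*$.

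If $c=c^*$, only the answer logits are positive, and the correct one is larger. This proves the claim.

Now let a string contain $E_1$ errors that are counter tokens and $E_2$ errors that are answer tokens. Initially $\|c-c^*\|_1\le s$, and each of the $E_1$ errors increases it by at most one. So at most $s+E_1$ error-free positions hold counter tokens, and all other error-free positions vote for $f(x)$. At most $E_2$ tokens vote against $f(x)$. Hence
$$f(x)\sum_t\nu(z_t)\ge T-s-2(E_1+E_2)\ge(1-2\rho)T-s>0.\qquad∎$$
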